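\documentclass[graybox]{svmult}
\usepackage{amsmath,amssymb,bm}
\DeclareMathOperator{\ddiv}{div}
\DeclareMathOperator{\diam}{diam}
\DeclareMathOperator{\diag}{diag}

\begin{document}

\title*{Aspect-Ratio-Robust Block Preconditioners for Biot's Model on Flat-Element and Prismatic Meshes}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{Aspect-Ratio-Robust Preconditioners for Biot's Model}
\maketitle

\abstract{Adler, Gaspar, Hu, Rodrigo and Zikatanov derived parameter-robust block preconditioners for stabilized $\mathbb P_1$-$\mathbb P_1$ and Mini discretizations of Biot's model from a weak inf-sup condition, which is standard on shape-regular meshes. For constant Lam\'e and Biot--Willis coefficients, we prove well-posedness, norm-equivalence and field-of-values estimates that are also independent of the element aspect ratio, on two classes of meshes. The first consists of possibly unstructured meshes whose elements have at most one short edge, subject to local conditions on element shapes, grading, vertex stars and the boundary. Consecutive layers may have unrelated thicknesses. The second consists of graded prismatic meshes and includes needle elements. The stabilization need only dominate a fixed multiple of the difference between the lumped and the consistent mass matrix. Examples show that this directional scaling cannot be reduced for $\mathbb P_1$-$\mathbb P_1$ elements, and that a maximum angle condition alone does not suffice, even when all element diameters are comparable.}

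\section{Introduction}\label{sec:intro}

Let $\Omega\subset\mathbb R^d$, $d=2,3$, be a bounded, connected Lipschitz polytope occupied by a saturated porous solid. In Biot's quasi-static theory~\cite{Biot}, the displacement $\bm u$ and the pore pressure $p$ satisfy
\begin{align}
-\ddiv\big(2\mu\,\varepsilon(\bm u)+\lambda(\ddiv\bm u)I\big)+\alpha\nabla p&=\bm g\quad\text{in }\Omega,\label{eq:biot1}\\
-\alpha\ddiv\partial_t\bm u+\ddiv(K\nabla p)&=f\quad\text{in }\Omega.\label{eq:biot2}
\end{align}
Here $\varepsilon(\bm u)$ is the symmetric gradient. The Lam\'e coefficients $\mu>0$, $\lambda\ge0$ and the Biot--Willis coefficient $\alpha>0$ are constants. The conductivity $K$ is any bounded, symmetric, positive semidefinite tensor field. We write $\zeta^2=\lambda+2\mu/d$.

Adler et al.~\cite{Adler} studied the $\mathbb P_1$-$\mathbb P_1$ and Mini schemes of~\cite{Rodrigo}, which are stabilized by $\delta\alpha^2\zeta^{-2}h^2(\nabla p,\nabla q)$. Their main theorem states that the system at each time step is well-posed uniformly in the physical parameters, the mesh size $h$ and the time step $\tau$. Robust block diagonal and block triangular preconditioners then follow as in~\cite{LW,MW}. Corresponding results are known for many other formulations, see for example~\cite{Adler2,Boon,HK,LMW,WZ}. To our knowledge, these analyses do not address the element aspect ratio.

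Stretched elements are natural in consolidation problems. Geological strata are thin, and one time step creates a pressure layer of width about $\zeta\sqrt{\tau K}/\alpha$ at a drained boundary. The stabilization above adds $\delta\alpha^2\zeta^{-2}h^2$ to $\tau K$ in every direction, so its artificial diffusion does not decrease when the mesh is refined across the layer. The difference between the lumped and the consistent mass matrix does not have this defect, because it scales with the element width in each direction. It is a multiple of the pressure projection term of Bochev, Dohrmann and Gunzburger~\cite{BDG}, and P\'e de la Riva et al.~\cite{Pe} proposed it for Biot's model. The question is whether so weak a term still gives uniform stability.

The closest results concern the Stokes equations. Anisotropic residual stabilizations are analyzed in~\cite{AKL,Blasco,MPP}, and local projection methods on quadrilaterals in~\cite{Braack,BR}. As Frei~\cite{Frei} points out, the analyses in~\cite{AKL,BR} require the anisotropy to change by a bounded factor between neighboring cells. Frei allows abrupt changes, but weights the full pressure gradient in anisotropic cells by the square of the largest mesh size. Richer velocity spaces are known to be uniformly stable on meshes with a tensor-product or macro-patch structure~\cite{AN,BW,BLR}.

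In this paper we extend the theorem of~\cite{Adler} to two classes of anisotropic meshes and to every stabilization that dominates a fixed multiple of the mass-lumping term (Theorems~\ref{thm:wp} and~\ref{thm:fov}). The constants do not depend on the aspect ratio. The main class is defined by local conditions and allows one short edge per element. It contains all shape-regular meshes, as well as stratigraphic and boundary layer meshes with any number of layers and arbitrary jumps in thickness between them. The second class contains edge-graded meshes with needles. If the whole boundary is clamped, the $L^2$ part of the pressure norm is taken modulo constants. Otherwise, $h$ must lie below a threshold that depends only on the geometry.

The new ingredient is an explicit approximate Fortin operator (Lemma~\ref{lem:fortin}). Linear elements have no bubbles with which to correct the flux through a thin element. We assign that flux to the short edge, show that it is nearly conserved along chains of short edges, and reproduce it with vertex values alone.

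Section~\ref{sec:form} describes the discretization and the meshes. Section~\ref{sec:prec} proves stability and the bounds for the preconditioners. Section~\ref{sec:sharp} gives counterexamples, and Section~\ref{sec:concl} concludes.

\section{Two-Field Formulation}\label{sec:form}

We write $(\cdot,\cdot)$ and $\|\cdot\|$ for the inner product and norm of $L^2(\Omega)$, $\bar q$ for the mean of $q$ over $\Omega$, and $\rho(x)$ for the distance from $x$ to $\partial\Omega$. The displacement vanishes on a closed set $\Gamma_u\subset\partial\Omega$ of positive surface measure, which the mesh resolves. Tractions are prescribed on the rest of the boundary. The weak form of \eqref{eq:biot1}--\eqref{eq:biot2} involves
\[
a(\bm u,\bm v)=2\mu(\varepsilon(\bm u),\varepsilon(\bm v))+\lambda(\ddiv\bm u,\ddiv\bm v),\qquad a_p(p,q)=(K\nabla p,\nabla q).
\]
Since $|\ddiv\bm v|^2\le d|\varepsilon(\bm v)|^2\le d|\nabla\bm v|^2$, we have, as in~\cite{Adler},
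\begin{equation}\label{eq:a}
\zeta^2\|\ddiv\bm v\|^2\le a(\bm v,\bm v)\le d\zeta^2\|\nabla\bm v\|^2 .
\end{equation}

\subsection{Finite-Element Method}

Let $\mathcal T$ be a conforming simplicial mesh with largest diameter $h$. Let $S_h$ be the space of continuous piecewise linear functions, $S_{h,0}=S_h\cap H^1_0(\Omega)$, $\phi_z$ the hat function of the vertex $z$, and $I_h$ the nodal interpolant. Nodal values are written $q_z=q(z)$. The sets $\omega_z$ and $\omega_e$ are the unions of the simplices containing the vertex $z$ and the edge $e$, respectively.

The mass-lumping form is $s_0(p,q)=\int_\Omega(I_h(pq)-pq)$. From the element mass matrices,
\begin{equation}\label{eq:s0}
s_0(q,q)=\sum_{T\in\mathcal T}\frac{|T|}{(d+1)(d+2)}\sum_{\text{edges }[a,b]\text{ of }T}(q_b-q_a)^2\ \le\ h^2\|\nabla q\|^2 .
\end{equation}
As stabilization we allow any symmetric bilinear form $s$ such that
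\begin{equation}\label{eq:s}
s(q,q)\ge\delta\,s_0(q,q)\quad\text{for all }q\in S_h,\qquad\delta>0 .
\end{equation}
This includes $s=\delta s_0$ and the choice $s(p,q)=\delta h^2(\nabla p,\nabla q)$ of~\cite{Adler}.

The displacement space $\bm V_h$ is any finite-dimensional space of $H^1$ fields vanishing on $\Gamma_u$ that contains all such fields from $S_h^d$. Linear and Mini elements both qualify. The pressure space $Q_h$ is a subspace of $S_h$, for instance one defined by a drainage condition. We distinguish two cases.
\begin{itemize}
\item If $\Gamma_u=\partial\Omega$, we assume $1\notin Q_h$ and set $\|q\|_\circ=\|q-\bar q\|$.
\item If $\Gamma_u\ne\partial\Omega$, we assume $h\le h_0$ and set $\|q\|_\circ=\|q\|$. The number $h_0=h_0(\Omega,\Gamma_u)$ is fixed in the proof of Theorem~\ref{thm:infsup}.
\end{itemize}
Let $A_{\bm u}$, $A_p$, $B$, $S_p$ and $M_\circ$ be the matrices of $a$, $a_p$, $-(\ddiv\bm u,q)$, $s$ and $\|\cdot\|_\circ^2$. A backward Euler step leads to the matrix
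\begin{equation}\label{eq:sys}
\mathcal A=\begin{pmatrix}A_{\bm u}&\alpha B^T\\ \alpha B&-C\end{pmatrix},\qquad C=\tau A_p+\frac{\alpha^2}{\zeta^2}S_p .
\end{equation}

\subsection{Anisotropic Meshes}\label{sec:mesh}

In the following definition, the marked edges are those that may be short. Recall that $1/|\nabla\phi_z|$ is the height of a simplex above the facet opposite to $z$.

\begin{definition}\label{def:flat}
Let $\Lambda\ge1$. The mesh is \emph{$\Lambda$-flat} if there are a set of \emph{marked} edges and a Lipschitz function $\ell$ on $\overline\Omega$, with $|\nabla\ell|\le\Lambda$ and $\ell\ge\diam T$ on every $T$, such that the following hold.
\begin{enumerate}
\item[(A1)] Every simplex contains at most one marked edge, and every vertex lies on at most two.
\item[(A2)] If a vertex $z$ of $T$ is not an endpoint of a marked edge of $T$, then $\ell|\nabla\phi_z|\le\Lambda$ on $T$.
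\item[(A3)] If an interior vertex $z$ lies on two marked edges $e,e'$, then $|\omega_z|\le\Lambda(|\omega_e|+|\omega_{e'}|)$.
\item[(A4)] There is $\chi\in S_h$ with $\Lambda^{-1}\min\{1,\rho/\ell\}\le\chi\le1$ and $\ell|\nabla\chi|\le\Lambda$ that has the following property. If a boundary vertex $z$ lies on a marked edge $e$, then either $\chi_z=0$, or $e$ is the only marked edge at $z$ and $|\omega_z|\le\Lambda|\omega_e|$.
\end{enumerate}
\end{definition}

There is no lower bound on the length of a marked edge, and no relation between the lengths of two marked edges that meet. The function $\chi$ is needed only where marked edges reach the boundary in other ways than the second alternative of (A4), for example by running along it.

\begin{definition}\label{def:prism}
Let $\Omega=D\times I\subset\mathbb R^3$. Take a triangulation of $D$ with all angles at least $1/\Lambda$, and a partition of the interval $I$ in which adjacent lengths differ by at most a factor $\Lambda$. In both, let every vertex be within $\Lambda$ edges of an interior vertex. A conforming mesh obtained by cutting each product prism into three tetrahedra, without new vertices, is called \emph{$\Lambda$-prismatic}.
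\end{definition}

From now on, the constants hidden in $\lesssim$, $\simeq$ and $O(\cdot)$ depend only on $\Lambda$, $\Omega$ and $\Gamma_u$.

We record some consequences of Definition~\ref{def:flat}. On $\omega_z$ we have $\ell\simeq\ell(z)$, and $|\omega_z|\lesssim\ell(z)^d$. In local estimates we therefore omit the argument of $\ell$. For a marked edge $e=[a,b]$,
\begin{equation}\label{eq:geo}
|\omega_e|\simeq|e|\,\ell^{d-1},\qquad\text{and on }\omega_e:\quad|\nabla\phi_b|\lesssim|e|^{-1},\quad|\nabla(\phi_a+\phi_b)|\lesssim\ell^{-1}.
\end{equation}
Indeed, by (A2) the heights of $T\subset\omega_e$ from its other $d-1$ vertices are $\gtrsim\ell$, so $|T|\gtrsim|e|\ell^{d-1}$. This gives the lower bound on $|\omega_e|$. It also gives the bound on $\nabla\phi_b$, since facets have measure $\lesssim\ell^{d-1}$. If $\pi$ is the orthogonal projection along $e$, then $|T|=|e||\pi T|/d$. The sets $\pi T$ have disjoint interiors and lie in a ball of radius $\ell(a)$, which gives the upper bound on $|\omega_e|$. The last bound follows from (A2) and $\sum_z\phi_z=1$.

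Next, write $\nabla I_hf=\sum_{z\in T}(f(z)-f(a))\nabla\phi_z$ on $T$, where $a$ is a vertex of $T$, chosen on the marked edge if there is one. By (A2) and \eqref{eq:geo},
\begin{equation}\label{eq:lip}
\|\nabla I_hf\|_{L^\infty(T)}\lesssim\|\nabla f\|_{L^\infty(T)} .
\end{equation}

\begin{example}[Shape-regular meshes]\label{ex:reg}
Mark no edge and take $\chi=1$. Let $\ell\in S_h$ have as its value at $z$ the largest diameter of a simplex containing $z$. Then the mesh is $\Lambda$-flat, with $\Lambda$ determined by the shape regularity.
\end{example}

\begin{example}[Stratigraphic meshes]\label{ex:strat}
Take a shape-regular mesh of $D\subset\mathbb R^{d-1}$ in which the boundary vertices of each simplex span a subset of $\partial D$. Let $f_0<\dots<f_n$ be continuous and piecewise linear on it, with $|\nabla f_k|\le c$, and let $\Omega=\{f_0<x_d<f_n\}$. Suppose that the thicknesses $t_k=f_k-f_{k-1}$ satisfy $\max_{T'}t_k\le c\min\{\min_{T'}t_k,\diam T'\}$ on every base simplex $T'$. Cut the prisms conformingly without new vertices, and mark the vertical edges.

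Each simplex has exactly one vertical edge, and the hat functions of its other vertices coincide on it with hat functions of the base mesh. This gives (A1) and (A2), with $\ell$ a multiple of the base function from Example~\ref{ex:reg}. A vertex star lies in the adjacent prisms, which gives the volume bounds in (A3) and (A4). Let $\chi$ be the sum of the interior hat functions of the base mesh. Where $\chi(x)<1$, we can write $x=(1-\chi(x))y+\chi(x)y'$ with $y\in T\cap\partial\Omega$ and $y'\in T$, so $\rho\le\chi\ell$. The mesh is thus $\Lambda$-flat, with $\Lambda$ independent of $n$, of the $t_k$ and of the ratios $t_{k+1}/t_k$.
\end{example}

\begin{example}[Layers along the whole boundary]\label{ex:ogrid}
Let $\Omega$ be star-shaped with respect to a ball centered at $0$, and take a quasi-uniform mesh of $\partial\Omega$ of size $h'$. Choose any $1=r_0>\dots>r_n\ge1/2$ with $r_{k-1}-r_k\le h'$. Cut the frusta between the scaled surfaces $r_k\partial\Omega$ conformingly without new vertices, and mesh $r_n\Omega$ quasi-uniformly to match. Mark the radial edges of the frusta, and take $\chi=1$ and a constant $\ell\simeq h'$. On a simplex in a frustum, the hat function of a vertex off the radial edge is a linear function vanishing on the other $d-1$ rays, so its gradient is $\lesssim1/h'$. The remaining conditions follow as in Example~\ref{ex:strat}, uniformly in the $r_k$. This covers Shishkin and geometric spacing.
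\end{example}

\begin{remark}
No global layer structure is required. Suppose that $\ell\simeq\diam T$ and $|T|\gtrsim t_T\ell^{d-1}$ on each $T$, where $t_T$ is the length of its shortest edge. For $d=2$ the latter is the maximum angle condition. Suppose also that at each vertex $z$ the incident edge lengths $l_1\le l_2\le\cdots$ satisfy $l_j\gtrsim\ell$ for $j\ge3$ and $|\omega_z|\lesssim l_2\ell^{d-1}$. The lower bound on $|T|$ forces all edges of $T$ but one to have length $\gtrsim\ell$. Marking the edges shorter than a small fixed fraction of $\ell$ therefore gives (A1)--(A3).
\end{remark}

\subsection{Block Preconditioners}

We use the two standard notions of robustness~\cite{LW,MW}. If $\mathcal M$ is symmetric positive definite (SPD), the convergence rate of preconditioned MINRES is bounded in terms of the condition number $\kappa(\mathcal{MA})$. If a preconditioned matrix $\mathcal G$ satisfies, in some inner product,
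\begin{equation}\label{eq:fov}
(\mathcal G\bm x,\bm x)_*\ge\Sigma\|\bm x\|_*^2,\qquad\|\mathcal G\bm x\|_*\le\Upsilon\|\bm x\|_*\qquad\text{for all }\bm x,
\end{equation}
with $\Sigma>0$, then $m$ steps of GMRES in that inner product reduce the residual norm at least by the factor $(1-\Sigma^2/\Upsilon^2)^{m/2}$, see~\cite{EES}. Property \eqref{eq:fov} is called field-of-values equivalence.

\section{Robust Preconditioners on Anisotropic Meshes}\label{sec:prec}

\subsection{The Weak Inf-Sup Condition}

We use three classical facts. The first is Hardy's inequality $\|v/\rho\|\lesssim\|\nabla v\|$ for $v\in H^1_0(\Omega)$, see~\cite{OK}. The second is the $L^2$ boundedness of the Hardy--Littlewood maximal operator~\cite{Stein}. The third is that every $f\in L^2(\Omega)$ of mean zero equals $\ddiv\bm v$ for some $\bm v\in H^1_0(\Omega)^d$ with $\|\nabla\bm v\|\lesssim\|f\|$, see~\cite{GR}.

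For $q\in S_h$, let $o_q$ be the piecewise constant function equal to $\max_Tq-\min_Tq$ on $T$. By \eqref{eq:s0}, $\|o_q\|^2\simeq s_0(q,q)$. Our aim is to find, for each $\bm v\in H^1_0(\Omega)^d$, a field $\bm v_h\in S_{h,0}^d$ with
\begin{equation}\label{eq:F}
\|\nabla\bm v_h\|\lesssim\|\nabla\bm v\|,\qquad|(\ddiv(\bm v-\bm v_h),q)|\lesssim\|\nabla\bm v\|\,\|o_q\|\quad\text{for all }q\in S_h .
\end{equation}
On flat meshes we follow the usual two-stage pattern of Fortin's method: first approximate, then correct the fluxes. The first stage is the familiar device of smoothing before interpolating.

\begin{lemma}\label{lem:smooth}
Let the mesh be $\Lambda$-flat. For every $v\in H^1_0(\Omega)$ there is $v_h\in S_{h,0}$ with $\|\nabla v_h\|+\|(v-v_h)/\ell\|\lesssim\|\nabla v\|$.
\end{lemma}

\begin{proof}
Extend $v$ and $g=|\nabla v|+|v|/\rho$ by zero. Let $g^*$ be the uncentered maximal function of $g$ over closed balls, so that $\|g^*\|\lesssim\|\nabla v\|$. Let $v_1(x)$ be the mean of $v$ over the ball of center $x$ and radius $\ell(x)$. For $x\in T$ this ball contains $T$, so the mean of $g$ over it is at most $g_T:=\inf_Tg^*$.

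The value $v_1(x)$ is the mean of $v(x+\ell(x)y)$ over $|y|\le1$. Differentiating gives $|\nabla v_1|\le(1+\Lambda)g_T$ on $T$. If $x\in T$ and $\rho(x)\le\ell(x)$, then $|v|\le2\ell(x)g$ on the ball, so $|v_1(x)|\le2\ell(x)g_T$. Hence $v_2=\min\{1,\rho/\ell\}\,v_1$ is continuous, vanishes on $\partial\Omega$, and satisfies
\[
|\nabla v_2|+|v_2-v_1|/\ell\lesssim g_T\quad\text{on }T .
\]
Set $v_h=I_hv_2$. By \eqref{eq:lip}, $|\nabla v_h|+|v_h-v_2|/\ell\lesssim g_T$ on $T$. Finally, summing Poincar\'e's inequality over the concentric balls of radii $2^{-j}\ell(x)$ gives $|v-v_1|\lesssim\ell g^*$ almost everywhere. Squaring and integrating these bounds proves the lemma.
\end{proof}

\begin{lemma}\label{lem:fortin}
Let the mesh be $\Lambda$-flat, let $\bm w\in H^1_0(\Omega)^d$, and put $W=\|\nabla\bm w\|+\|\bm w/\ell\|$. There is $\bm v_h\in S_{h,0}^d$ with
\[
\|\nabla\bm v_h\|\lesssim W,\qquad|(\ddiv(\bm w-\bm v_h),q)|\lesssim W\|o_q\|\quad\text{for all }q\in S_h .
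\]
\end{lemma}

\begin{proof}
Put $g=|\ddiv\bm w|+|\bm w|/(\ell\chi)$. By (A4) and Hardy's inequality, $\|g\|\lesssim W$. Write $m_z=|\omega_z|$, $m_e=|\omega_e|$ and $G_z=\|g\|_{L^2(\omega_z)}$. Then $\sum_zG_z^2=(d+1)\|g\|^2$.

By (A1), the marked edges form disjoint paths and cycles, and the sets $\omega_e$ have disjoint interiors. Orient each path and cycle, and write $e=[a,b]$ for an edge directed from $a$ to $b$. By (A2) and $\ell|\nabla\chi|\le\Lambda$,
\begin{equation}\label{eq:chi}
|\chi_a\nabla\phi_a+\chi_b\nabla\phi_b|\lesssim\ell^{-1}\quad\text{on }\omega_e .
\end{equation}
To each marked edge we attach a flux and a vector area,
\[
\Psi_e=\chi_b\int_{\omega_e}\chi^{-1}\bm w\cdot\nabla\phi_b,\qquad\bm n_e=\int_{\omega_e}\nabla\phi_b .
\]
Since $\nabla\phi_b\cdot(b-a)=1$ on $\omega_e$, we have $\bm n_e\cdot(b-a)=m_e$. Together with \eqref{eq:geo}, this gives, for either endpoint $z$ of $e$,
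\begin{equation}\label{eq:size}
|\bm n_e|\simeq\frac{m_e}{|e|}\simeq\ell^{d-1},\qquad|\Psi_e|\lesssim\frac{\ell}{|e|}\,m_e^{1/2}G_z\simeq\ell^dm_e^{-1/2}G_z .
\end{equation}
Below we integrate $\bm w$ by parts against bounded, locally Lipschitz functions whose gradients are at most a mesh-dependent multiple of $1/\chi$. This is justified by approximating $\bm w$ with compactly supported fields and using Hardy's inequality.

\smallskip\noindent\emph{Step 1: the fluxes represent the divergence.}
Let $\tilde q=\chi^{-1}\sum_z\chi_zq_z\phi_z$. On each simplex this is a convex combination of the nodal values of $q$, so $|q-\tilde q|\le o_q$. Moreover,
\[
\chi\nabla\tilde q=\sum_z\chi_z(q_z-\tilde q)\nabla\phi_z .
\]
By (A2), the sum is $O(o_q/\ell)$ on simplices without a marked edge. On $\omega_e$, the terms of $a$ and $b$ add up to
\[
(q_b-q_a)\chi_b\nabla\phi_b+(q_a-\tilde q)(\chi_a\nabla\phi_a+\chi_b\nabla\phi_b).
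\]
By \eqref{eq:chi} and (A2), $\chi\nabla\tilde q=(q_b-q_a)\chi_b\nabla\phi_b+O(o_q/\ell)$ there. Since $(\ddiv\bm w,q)=(\ddiv\bm w,q-\tilde q)-(\bm w,\nabla\tilde q)$, we obtain
\begin{equation}\label{eq:rep}
(\ddiv\bm w,q)=-\sum_{e=[a,b]}\Psi_e\,(q_b-q_a)+O(W\|o_q\|).
\end{equation}

\noindent\emph{Step 2: the fluxes are nearly conserved.}
Let $e^-$ and $e^+$ be the marked edges entering and leaving a vertex $z$. We set $\Psi$ and $\bm n$ to zero for an edge that is absent. The function $\psi=\chi_z\phi_z/\chi$ is supported in $\omega_z$, takes values in $[0,1]$, and satisfies $\chi\nabla\psi=\chi_z\nabla\phi_z+O(1/\ell)$. Hence $(\bm w,\nabla\psi)=-(\ddiv\bm w,\psi)$ gives
\[
\Big|\chi_z\int_{\omega_z}\chi^{-1}\bm w\cdot\nabla\phi_z\Big|\lesssim\int_{\omega_z}g\le m_z^{1/2}G_z .
\]
The contribution of $\omega_{e^-}$ to the left-hand integral, including the factor $\chi_z$, is $\Psi_{e^-}$. By \eqref{eq:chi}, the contribution of $\omega_{e^+}$ is $-\Psi_{e^+}+O(\int_{\omega_z}g)$. By (A2), the rest is $O(\int_{\omega_z}g)$. For an interior vertex, the same splitting applies to the identity $\int_{\omega_z}\nabla\phi_z=0$, with \eqref{eq:geo} in place of \eqref{eq:chi}. Therefore
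\begin{align}
|\Psi_{e^-}-\Psi_{e^+}|&\lesssim m_z^{1/2}G_z&&\text{for every vertex }z,\label{eq:balP}\\
|\bm n_{e^-}-\bm n_{e^+}|&\lesssim m_z/\ell&&\text{for every interior vertex }z.\label{eq:baln}
\end{align}

\noindent\emph{Step 3: the nodal values.}
Let $\bm\xi_e=\Psi_e\bm n_e/|\bm n_e|^2$, so that $\bm\xi_e\cdot\bm n_e=\Psi_e$. At an interior vertex $z$ that lies on a marked edge, set $\bm v_z=\bm\xi_{e(z)}$, where $e(z)$ is a marked edge at $z$ with the \emph{smallest} $m_e$. At all other vertices set $\bm v_z=\bm0$. Let $\bm v_h=\sum_z\bm v_z\phi_z$. We claim that, for every vertex $z$ and every marked edge $e$ at $z$,
\begin{equation}\label{eq:claim}
m_z^{1/2}|\bm v_z|\lesssim\ell\,G_z,\qquad|\bm v_z-\bm\xi_e|\lesssim\ell^{1-d}m_e^{1/2}G_z .
\end{equation}

Let $z$ be a boundary vertex. Then $\bm v_z=\bm0$, and by \eqref{eq:size} it suffices to show $|\Psi_e|\lesssim m_e^{1/2}G_z$. If $\chi_z=0$, then $|\chi_b\nabla\phi_b|\lesssim1/\ell$ on $\omega_e$ by \eqref{eq:chi}, so $|\Psi_e|\lesssim\int_{\omega_e}g$, which gives the bound. Otherwise, by (A4), $e$ is the only marked edge at $z$ and $m_z\lesssim m_e$. The bound then follows from \eqref{eq:balP}.

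Let $z$ be an interior vertex with one marked edge. The second bound in \eqref{eq:claim} is trivial. By \eqref{eq:balP}, $|\bm v_z|\lesssim\ell^{1-d}m_z^{1/2}G_z$, and the first bound follows from $m_z\lesssim\ell^d$.

Let $z$ be an interior vertex with two marked edges $e(z)$ and $e'$. By (A3) and the choice of $e(z)$, we have $m_z\simeq m_{e'}$. Nonzero vectors satisfy
\[
\Big|\frac{\bm n}{|\bm n|^2}-\frac{\bm n'}{|\bm n'|^2}\Big|=\frac{|\bm n-\bm n'|}{|\bm n||\bm n'|}.
\]
Thus \eqref{eq:size}, \eqref{eq:balP} and \eqref{eq:baln} yield
\[
|\bm\xi_{e(z)}-\bm\xi_{e'}|\lesssim\ell^{1-d}m_z^{1/2}G_z+\ell^dm_{e'}^{-1/2}G_z\,\frac{m_z/\ell}{\ell^{2d-2}}\lesssim\ell^{1-d}m_{e'}^{1/2}G_z .
\]
This is the second bound for $e'$, and for $e(z)$ it is trivial. By \eqref{eq:size}, $m_z^{1/2}|\bm\xi_{e'}|\lesssim\ell G_z$. The first bound now follows from the triangle inequality and $m_z\lesssim\ell^d$. This proves \eqref{eq:claim}.

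\smallskip\noindent\emph{Step 4: stability and consistency.}
On each simplex $T$ define
\[
r=\sum_{z\in T}\frac{|\bm v_z|}{\ell(z)}+\frac{|\bm v_a-\bm\xi_e|+|\bm v_b-\bm\xi_e|}{|e|},
\]
where the last term is present only if $T$ contains a marked edge $e=[a,b]$. From \eqref{eq:claim} and $m_e\simeq|e|\ell^{d-1}$ we get $\|r\|^2\lesssim\sum_zG_z^2\lesssim W^2$. On $\omega_e$ we have $\nabla\phi_a=-\nabla\phi_b+O(1/\ell)$ and $|\nabla\phi_b|\lesssim1/|e|$. With (A2), this gives $|\nabla\bm v_h|\lesssim r$ everywhere, which is the first assertion.

Since $\int\nabla\phi_z=0$ at interior vertices and $\bm v_z=\bm0$ at boundary vertices,
\[
(\ddiv\bm v_h,q)=\int_\Omega\sum_z(q-q_z)\,\bm v_z\cdot\nabla\phi_z .
\]
The integrand is $O(o_qr)$ on simplices without a marked edge. On $\omega_e$, replace $\nabla\phi_a$ by $-\nabla\phi_b$, and then $\bm v_a$ and $\bm v_b$ by $\bm\xi_e$. Each replacement costs $O(o_qr)$, so the integrand equals $-(q_b-q_a)\,\bm\xi_e\cdot\nabla\phi_b+O(o_qr)$. Using $\bm\xi_e\cdot\bm n_e=\Psi_e$, we find
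\[
(\ddiv\bm v_h,q)=-\sum_{e=[a,b]}\Psi_e\,(q_b-q_a)+O(W\|o_q\|).
\]
Subtracting this from \eqref{eq:rep} proves the second assertion.
\end{proof}

Prismatic meshes admit a simpler tensor-product argument, in the spirit of~\cite{BR,BLR}. It uses a mass-preserving variant of Carstensen's quasi-interpolant~\cite{Car}.

\begin{lemma}\label{lem:prism}
On a $\Lambda$-prismatic mesh, \eqref{eq:F} can be satisfied for every $\bm v\in H^1_0(\Omega)^3$. Moreover, $\|\nabla I_hf\|\lesssim\|\nabla f\|_{L^\infty(\Omega)}$ for every Lipschitz function $f$.
\end{lemma}

\begin{proof}
Consider either factor mesh, with hat functions $\varphi_z$ and local mesh size $k$. Assign each vertex to an interior vertex at most $\Lambda$ edges away, and each interior vertex to itself. Let $\psi_y$ be the sum of the hat functions assigned to $y$, and define
\[
Rf=\sum_{y\text{ interior}}\frac{\int f\psi_y}{\int\varphi_y}\,\varphi_y .
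\]
Both $R$ and its $L^2$ adjoint $R^*$ are local and locally $L^2$-bounded, and $R^*1=\sum_y\psi_y=1$. The operator $R$ reproduces constants except within a bounded number of element layers at the boundary. There the distance to the boundary is $\lesssim k$. We apply inverse estimates, Poincar\'e's inequality on patches, and Hardy's inequality in those layers. For $f\in H^1_0$ and $g\in H^1$ this gives
\[
\|\nabla Rf\|+\|(f-Rf)/k\|\lesssim\|\nabla f\|,\qquad\|g-R^*g\|\lesssim\|k\nabla g\| .
\]

Let $R_D$ and $R_I$ be these operators in the variables $x'=(x_1,x_2)$ and $x_3$, with mesh sizes $k_D$ and $k_I$. Put $\hat{\bm v}=R_DR_I\bm v$. This field vanishes on $\partial\Omega$. Each operator commutes with the other and with derivatives in the other variables, so $\|\nabla\hat{\bm v}\|\lesssim\|\nabla\bm v\|$. For $i=1,2$,
\[
(\partial_i(v_i-\hat v_i),q)=-(v_i-R_Dv_i,\partial_iq)+(\partial_iR_Dv_i,\,q-R_I^*q).
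\]
The same identity holds for $i=3$ with $R_D$ and $R_I$ exchanged. Mapping to the reference prism shows that $k_D|\nabla_{x'}q|+k_I|\partial_3q|\lesssim o_q$. Hence $|(\ddiv(\bm v-\hat{\bm v}),q)|\lesssim\|\nabla\bm v\|\|o_q\|$.

On a prism $E$, the components of $\hat{\bm v}$ belong to $\mathbb P_1(x')\otimes\mathbb P_1(x_3)$. A function $\hat f$ in this space is affine if it is independent of $x'$ or of $x_3$, and then $I_h\hat f=\hat f$. With $k_E=\min\{k_D,k_I\}$, norm equivalence on the reference prism and an inverse estimate therefore give
\[
\|\hat f-I_h\hat f\|_{L^2(E)}+k_E\|\nabla(\hat f-I_h\hat f)\|_{L^2(E)}\lesssim k_E\|\nabla\hat f\|_{L^2(E)} .
\]
Set $\bm v_h=I_h\hat{\bm v}$. Then $\|\nabla\bm v_h\|\lesssim\|\nabla\bm v\|$. Since $k_E|\nabla q|\lesssim o_q$, we also have $|(\hat{\bm v}-\bm v_h,\nabla q)|\lesssim\|\nabla\bm v\|\|o_q\|$. This proves \eqref{eq:F}. For the last assertion, apply the same estimate to the tensor-product nodal interpolant $\hat f$ of $f$, which satisfies $|\nabla\hat f|\lesssim\|\nabla f\|_{L^\infty}$ and $I_h\hat f=I_hf$.
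\end{proof}

We can now prove the weak inf-sup condition. Define
\[
N(q)=\sup_{\bm0\ne\bm v\in\bm V_h}\frac{(\ddiv\bm v,q)}{\|\nabla\bm v\|}.
\]

\begin{theorem}\label{thm:infsup}
Let the mesh be $\Lambda$-flat or $\Lambda$-prismatic, with $h\le h_0$ if $\Gamma_u\ne\partial\Omega$. There is a constant $C_0$, depending only on $\Lambda$, $\Omega$ and $\Gamma_u$, such that
\[
\|q\|_\circ^2\le C_0\big(N(q)^2+s_0(q,q)\big)\quad\text{for all }q\in S_h .
\]
\end{theorem}

\begin{proof}
Choose $\bm v\in H^1_0(\Omega)^d$ with $\ddiv\bm v=q-\bar q$ and $\|\nabla\bm v\|\lesssim\|q-\bar q\|$. On a flat mesh, apply Lemma~\ref{lem:smooth} to its components and Lemma~\ref{lem:fortin} to the remainder. The sum of the two discrete fields satisfies \eqref{eq:F}. On a prismatic mesh, use Lemma~\ref{lem:prism}. In both cases,
\[
\|q-\bar q\|^2=(\ddiv\bm v_h,q)+(\ddiv(\bm v-\bm v_h),q)\lesssim\big(N(q)+\|o_q\|\big)\|q-\bar q\| .
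\]
This proves the theorem when $\Gamma_u=\partial\Omega$.

Otherwise, fix a smooth field $\bm v_0$ that vanishes on $\Gamma_u$ and has $\int_\Omega\ddiv\bm v_0=2$. Define $h_0$ by $h_0|\partial\Omega|\,\|\nabla\bm v_0\|_{L^\infty}=1$. Since $|\bm v_0-I_h\bm v_0|\le h\|\nabla\bm v_0\|_{L^\infty}$, the divergence theorem gives $\int_\Omega\ddiv I_h\bm v_0\ge1$. Also $\|\nabla I_h\bm v_0\|\lesssim1$, by \eqref{eq:lip} or Lemma~\ref{lem:prism}. Hence $|\bar q|\le|(\ddiv I_h\bm v_0,\bar q)|\lesssim N(q)+\|q-\bar q\|$.
\end{proof}

\begin{remark}
The mean must be removed when $\Gamma_u=\partial\Omega$, even for $Q_h=S_{h,0}$ on quasi-uniform meshes. If $q\in S_{h,0}$ equals $1$ at all interior vertices, then $N(q)^2\le d\|q-1\|^2\lesssim h$ and $h^2\|\nabla q\|^2\lesssim h$, while $\|q\|\simeq1$. For a fully clamped body, the inf-sup condition and the norm in~\cite{Adler} should thus be read with $\|q-\bar q\|$ in place of $\|q\|$. See~\cite{LMW} for a related rank-one modification.
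\end{remark}

\subsection{Well-Posedness and Block Diagonal Preconditioner}

For $\bm x=(\bm u,p)$ we use the analogue of the norm in~\cite{Adler}, together with its Riesz map:
\[
\|\bm x\|_{\bm X}^2=\|\bm u\|_{A_{\bm u}}^2+\|p\|_P^2,\qquad P=C+\frac{\alpha^2}{\zeta^2}M_\circ,\qquad\mathcal B_D=\begin{pmatrix}A_{\bm u}&0\\0&P\end{pmatrix}^{-1}.
\]
For $s=s_0$ and $\Gamma_u\ne\partial\Omega$, the block $P$ is simply $\tau A_p$ plus $\alpha^2/\zeta^2$ times the lumped mass matrix. For $\Gamma_u=\partial\Omega$, it differs from this matrix by a term of rank one.

\begin{theorem}\label{thm:wp}
Assume the hypotheses of Theorem~\ref{thm:infsup}, with $1\notin Q_h$ if $\Gamma_u=\partial\Omega$. Let $s$ satisfy \eqref{eq:s}, and put
\[
\sigma=\big(1+C_0\max\{d,1/\delta\}\big)^{-1}.
\]
Then the spectrum of $\mathcal B_D\mathcal A$ lies in $[-1,-\sigma/2]\cup[1,(1+\sqrt5)/2]$. Consequently,
\begin{equation}\label{eq:wp}
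\frac\sigma2\,\|\bm x\|_{\bm X}\le\sup_{\bm y\ne\bm0}\frac{\langle\mathcal A\bm x,\bm y\rangle}{\|\bm y\|_{\bm X}}\le\frac{1+\sqrt5}2\,\|\bm x\|_{\bm X}\quad\text{for all }\bm x,
\end{equation}
and $\kappa(\mathcal B_D\mathcal A)\le(1+\sqrt5)/\sigma$. These bounds depend only on $\Lambda$, $\Omega$, $\Gamma_u$ and $\delta$. They are independent of $\lambda$, $\mu$, $\alpha$, $K$, $\tau$, $h$ and the element aspect ratios.
\end{theorem}

\begin{proof}
Let $Z=\alpha^2BA_{\bm u}^{-1}B^T$, so that $\langle Zq,q\rangle=\alpha^2\sup_{\bm v}(\ddiv\bm v,q)^2/a(\bm v,\bm v)$. If $\Gamma_u=\partial\Omega$, then $(\ddiv\bm v,q)=(\ddiv\bm v,q-\bar q)$. So in both cases \eqref{eq:a} gives
\begin{equation}\label{eq:Z}
\frac{\alpha^2}{d\zeta^2}N(q)^2\le\langle Zq,q\rangle\le\frac{\alpha^2}{\zeta^2}\|q\|_\circ^2 .
\end{equation}
By Theorem~\ref{thm:infsup} and \eqref{eq:s}, $\alpha^2\zeta^{-2}M_\circ\le C_0(dZ+\delta^{-1}C)$. Therefore
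\begin{equation}\label{eq:schur}
\sigma P\le Z+C\le P .
\end{equation}

The rest is a standard calculation, cf.~\cite{SW}. The matrix $\mathcal B_D\mathcal A$ is self-adjoint in the $\bm X$ inner product. Let $\theta\ne1$ be an eigenvalue with eigenvector $(\bm u,p)$. The first block row gives $(\theta-1)\bm u=\alpha A_{\bm u}^{-1}B^Tp$, so $p\ne0$, and we normalize $\|p\|_P=1$. With $\nu=\langle Zp,p\rangle$ and $c=\langle Cp,p\rangle$, the second block row and \eqref{eq:schur} give
\[
(\theta-1)(\theta+c)=\nu,\qquad\nu,c\ge0,\qquad\sigma\le\nu+c\le1 .
\]
If $\theta>1$, then $\theta(\theta-1)\le1$, so $\theta\le(1+\sqrt5)/2$. If $\theta<1$, then $t=-\theta\ge c\ge0$, and $t(t+1)=\nu+c+ct$ lies in $[\sigma,1+t]$. Hence $\sigma/2\le t\le1$. Finally, the supremum in \eqref{eq:wp} equals $\|\mathcal B_D\mathcal A\bm x\|_{\bm X}$.
\end{proof}

Let $H_{\bm u}$ and $H_p$ be SPD matrices that are spectrally equivalent to $A_{\bm u}^{-1}$ and $P^{-1}$, and let $\mathcal M_D=\diag(H_{\bm u},H_p)$. By \eqref{eq:wp}, $\kappa(\mathcal M_D\mathcal A)$ is bounded in terms of $\sigma$ and the equivalence constants alone.

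\subsection{Block Triangular Preconditioners}

Let $\mathcal J=\diag(I,-I)$ and $\tilde{\mathcal A}=\mathcal J\mathcal A$. The triangular preconditioners of~\cite{Adler} for $\tilde{\mathcal A}$ take the form
\[
\mathcal M_L=\begin{pmatrix}H_{\bm u}^{-1}&0\\-\alpha B&H_p^{-1}\end{pmatrix}^{-1},\qquad
\mathcal M_U=\begin{pmatrix}H_{\bm u}^{-1}&\alpha B^T\\0&H_p^{-1}\end{pmatrix}^{-1}.
\]
We make the same assumptions on the blocks as that paper:
\begin{equation}\label{eq:H}
\|I-H_{\bm u}A_{\bm u}\|_{A_{\bm u}}\le\varrho<1,\qquad c_1P\le H_p^{-1}\le c_2P,\quad c_1>0 .
\end{equation}
Exact solves correspond to $\varrho=0$ and $c_1=c_2=1$.

\begin{theorem}\label{thm:fov}
Assume the hypotheses of Theorem~\ref{thm:wp} and \eqref{eq:H}. Then \eqref{eq:fov} holds for $\mathcal M_L\tilde{\mathcal A}$ in the $\mathcal M_D^{-1}$ inner product, and for $\tilde{\mathcal A}\mathcal M_U$ in the $\mathcal M_D$ inner product, with
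\[
\Sigma=\frac{1-\varrho}4\min\Big\{1,\frac\sigma{c_2}\Big\},\qquad\Upsilon=3\max\Big\{2,\frac1{c_1}\Big\}.
\]
\end{theorem}

\begin{proof}
Block multiplication gives
\[
\mathcal K:=\mathcal M_D^{-1}\mathcal M_L\tilde{\mathcal A}=\begin{pmatrix}A_{\bm u}&\alpha B^T\\ \alpha B(H_{\bm u}A_{\bm u}-I)\quad&C+\alpha^2BH_{\bm u}B^T\end{pmatrix}.
\]
By \eqref{eq:H}, $(1-\varrho)A_{\bm u}^{-1}\le H_{\bm u}\le2A_{\bm u}^{-1}$. With $\bm f=\alpha B^Tp$,
\[
\langle\mathcal K\bm x,\bm x\rangle=\|\bm u\|_{A_{\bm u}}^2+\langle H_{\bm u}A_{\bm u}\bm u,\bm f\rangle+\|\bm f\|_{H_{\bm u}}^2+\langle Cp,p\rangle .
\]
The mixed term is at most $\sqrt2\,\|\bm u\|_{A_{\bm u}}\|\bm f\|_{H_{\bm u}}$ in modulus, and $\|\bm f\|_{H_{\bm u}}^2\ge(1-\varrho)\langle Zp,p\rangle$. Using $1-1/\sqrt2>1/4$ and \eqref{eq:schur}, we obtain
\[
\langle\mathcal K\bm x,\bm x\rangle\ge\tfrac14\big(\|\bm u\|_{A_{\bm u}}^2+(1-\varrho)\sigma\|p\|_P^2\big)\ge\Sigma\|\bm x\|_{\mathcal M_D^{-1}}^2 .
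\]
Since $Z+C\le P$, the four blocks of $\mathcal K$ are bounded by $1$, $1$, $\varrho$ and $2$ in the norms of $A_{\bm u}$ and $P$. Hence
\[
|\langle\mathcal K\bm x,\bm y\rangle|\le3\|\bm x\|_{\bm X}\|\bm y\|_{\bm X}\le\Upsilon\|\bm x\|_{\mathcal M_D^{-1}}\|\bm y\|_{\mathcal M_D^{-1}} .
\]
This proves the claim for $\mathcal M_L$.

For $\mathcal M_U$, observe that $(\tilde{\mathcal A}\mathcal M_U)^T=\mathcal J\mathcal M_L\tilde{\mathcal A}\mathcal J$. Setting $\bm x=\mathcal J\mathcal M_D\bm x'$ and $\bm y=\mathcal J\mathcal M_D\bm y'$, we find $(\tilde{\mathcal A}\mathcal M_U\bm x',\bm y')_{\mathcal M_D}=\langle\mathcal K\bm y,\bm x\rangle$ and $\|\bm x\|_{\mathcal M_D^{-1}}=\|\bm x'\|_{\mathcal M_D}$. The same two bounds therefore apply.
\end{proof}

\section{Sharpness of the Assumptions}\label{sec:sharp}

In this section $d=2$, $\Gamma_u=\partial\Omega$ and $\bm V_h=S_{h,0}^2$. For a positive semidefinite form $s$ that vanishes on constants, define
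\[
\gamma(s)^2=\inf_{q\in S_h\text{ nonconstant}}\frac{N(q)^2+s(q,q)}{\|q-\bar q\|^2}.
\]
This number limits the stability of \eqref{eq:sys}. To see this, take $K=0$, $\lambda=0$, $\mu=\alpha=1$, and let $Q_h$ consist of the functions of mean zero. Korn's identity gives $a(\bm v,\bm v)\ge\|\nabla\bm v\|^2$. For $\bm x=(\bm0,q)$, the supremum in \eqref{eq:wp} is then at most $(N(q)^2+s(q,q))^{1/2}$. So the best lower constant in \eqref{eq:wp} is at most $\gamma(s)$.

We first show that the directional scaling of $s_0$ cannot be reduced.

\begin{proposition}\label{prop:min}
Divide the unit square into equal rectangles of size $h_1\times h_2$, with $h_2\le h_1\le1/2$, and cut them by parallel diagonals. If $s(q,q)=\eta_1\|\partial_1q\|^2+\eta_2\|\partial_2q\|^2$, then $\gamma(s)^2\le12\min\{\eta_1/h_1^2,\eta_2/h_2^2\}$.
\end{proposition}

\begin{proof}
Let $q(ih_1,jh_2)=(-1)^i$. Then $\bar q=0$, $\|q\|^2=1/3$ and $s(q,q)=4\eta_1/h_1^2$. For an interior vertex $z$, both $q|_{\omega_z}$ and $\phi_z$ are even under the point reflection about $z$. Hence $\int\phi_z\nabla q=0$, and $N(q)=0$. The nodal values $(-1)^j$ give the other bound.
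\end{proof}

These meshes are covered by Example~\ref{ex:strat}, and on them $s_0(q,q)\simeq h_1^2\|\partial_1q\|^2+h_2^2\|\partial_2q\|^2$. For forms of this type, \eqref{eq:s} with $\delta$ bounded below is therefore both necessary and sufficient for uniform stability.

Next we show that (A3) cannot be omitted.

\begin{proposition}\label{prop:star}
For $0<t\le1/2$ there is a triangulation of $(-1,1)^2$ with all angles at most $3\pi/4$ and all diameters in $[1,2]$ that satisfies (A1), (A2) and (A4) uniformly in $t$, and for which $\gamma(s_0)^2\lesssim t$.
\end{proposition}

\begin{proof}
Let $z_0=(0,0)$, $z_{\pm1}=(0,\pm t)$, $z_{\pm2}=(0,\pm1)$, $y_{\pm1}=(1,\pm(1-t))$ and $y_{\pm2}=(1,\pm1)$. Divide the right half of the square into the triangle $z_0y_{-1}y_1$ and, for each sign, the triangles
\[
z_0y_{\pm1}y_{\pm2},\qquad z_0z_{\pm1}y_{\pm2},\qquad z_{\pm1}z_{\pm2}y_{\pm2}.
\]
Reflect this mesh into the left half. The bounds on angles and diameters are immediate. Conditions (A1), (A2) and (A4) hold with the vertical edges marked, $\ell=2$ and $\chi=1-|x_1|$.

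Let $q=1$ at $z_0$, at $y_{\pm1}$ and at their mirror images, and $q=-1$ at all other vertices. Then $q=1$ on the two lateral triangles, and $q=-1$ on the four triangles at $z_{\pm2}$. Each of these two regions has area $2(1-t)$. The remaining triangles have total area $4t$. Thus $\|q-\bar q\|\gtrsim1$ and $s_0(q,q)\lesssim t$.

Let $\bm v\in\bm V_h$. The contributions of the two lateral triangles to $(\ddiv\bm v,q)$ cancel, because $\bm v=(1-|x_1|)\bm v(z_0)$ on them. The triangles at $z_{\pm2}$ contribute $v_2(z_1)-v_2(z_{-1})$. This is $O(t^{1/2}\|\nabla\bm v\|)$, since $\partial_2\bm v=\pm(\bm v(z_{\pm1})-\bm v(z_0))/t$ on triangles of area $t/2$. The thin triangles contribute $O(t^{1/2}\|\nabla\bm v\|)$ by the Cauchy--Schwarz inequality. Hence $N(q)^2\lesssim t$.
\end{proof}

Stability also fails where two abruptly refined layers cross, which Example~\ref{ex:ogrid} avoids. The mode below is a continuous version of the corner mode known for discontinuous pressures~\cite{AC}; see also~\cite{BW}.

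\begin{proposition}\label{prop:corner}
Let $0<t\le1/2$ and $n\ge2$. Cut the tensor-product grid on $(0,1)^2$ with nodes $0,t/n,2t/n,\dots,t,1$ into right triangles. Then $\gamma(s_0)^2\lesssim t+1/n$.
\end{proposition}

\begin{proof}
Let $E=(0,t)^2$. Let $q=1$ at the vertices in $[0,t)^2$ and $q=0$ at the others. Then $\|q-\bar q\|^2\gtrsim t^2$ and $\|q-1_E\|^2+s_0(q,q)\lesssim t^2/n$.

Each mesh edge on $\{t\}\times[0,t]$ belongs to a triangle of width $1-t$. Therefore $\int_0^t|\partial_2\bm v(t,x_2)|^2dx_2\lesssim\|\nabla\bm v\|^2$ for $\bm v\in\bm V_h$. Since $\bm v(t,0)=\bm0$, we get $|\bm v|\lesssim t^{1/2}\|\nabla\bm v\|$ on that side of $E$. The same holds on the upper side. Thus $|\int_E\ddiv\bm v|\lesssim t^{3/2}\|\nabla\bm v\|$, and $N(q)^2\lesssim t^3+t^2/n$.
\end{proof}

\section{Conclusions}\label{sec:concl}

On $\Lambda$-flat and $\Lambda$-prismatic meshes, the stabilized two-field discretization of Biot's model is well-posed uniformly in the element aspect ratio, in addition to the parameters treated in~\cite{Adler}. The block diagonal and block triangular preconditioners inherit this uniformity. The mass-lumping term is enough for stability, so refinement across a layer also reduces the artificial diffusion across it. For $\mathbb P_1$-$\mathbb P_1$ elements with this term, angle conditions alone do not give uniform stability.

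Two questions are not settled here. We do not treat unstructured meshes with needles, or tetrahedra with three widely different length scales. Also, as in~\cite{Adler}, the inexact preconditioners presuppose uniform solvers $H_{\bm u}$ and $H_p$ for the diagonal blocks, and we have not constructed such solvers.

\end{document}
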